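# Linear Strategic Classification with Endogenous Improvements: Dimension-Free and Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents respond to a classifier by improving, the classifier changes the labels it is judged against. Shrivastava et al. (2026) model this with a single-index outcome law and linear-decomposable costs. Their main theorem bounds the error of a plug-in classifier by its hinge loss, a term of order $\sqrt{d/n}$, and the error in the outcome law. We give a learner that competes with the improvement-aware $0$–$1$ error of every linear classifier. Against classifiers of normalized weight norm at most $k$, it needs $\widetilde O(\min\{k\sqrt d/\epsilon^2,\ k^2/\epsilon^4\})$ examples, with no margin assumption. We show that this is optimal up to logarithms. When the outcome law is learned from pre-deployment labels, we obtain the minimax rate without strong convexity of the population risk. Finally, we give an algorithm with running time $\mathrm{poly}(d)\exp(\widetilde O(k^2/\epsilon^4))$, whose exponent is nearly optimal under Gap-ETH.

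## 1 Introduction

*Strategic classification* (Hardt et al., 2016) concerns decisions about people who can pay to alter their features. Some alterations are real improvements: a borrower who pays down debt becomes more likely to repay. A decision rule should then be evaluated on the labels that agents have after responding to it.

Shrivastava et al. (2026) formalize this as *improvement-aware* strategic classification. With oracle access to the outcome law $\eta$, they prove a sample complexity bound linear in the dimension $d$. Their main result, Theorem 5.3, replaces the oracle by an estimate with uniform error $\varepsilon_\eta$. It shows that their algorithm's output $\tilde f$ satisfies

$$
\mathrm{err}_{\rm Imp}(\tilde f)\le \widehat L_{\rm hinge}(\tilde f)+O\big(\sqrt{d/n}+\varepsilon_\eta\big),
$$

with a constant that grows with the norms of the weights and features. This does not imply near-optimality. Even for a population supported on one point, the hinge risk is at least twice the optimal error.

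In this paper, we replace the hinge loss by the optimal error and determine the dependence on the dimension. Let $\kappa(f)\in[1,\sqrt d]$ be the Euclidean norm of the weights of $f$, scaled so that an agent can afford to raise the score by exactly one. Define

$$
\varepsilon_n(k)=\min\left\{\sqrt{\frac dn},\ \sqrt{\frac{k\sqrt d\,\log^3(en)}{n}},\ \Big(\frac{k^2}{n}\Big)^{1/4}\right\}. \tag{1}
$$

For bounded features and a Lipschitz estimate of $\eta$, our main result (Theorem 5.1) gives a linear classifier $\hat f$ with

$$
\mathrm{err}_{\rm Imp}(\hat f)\le\inf_{f}\big\{\mathrm{err}_{\rm Imp}(f)+O(\varepsilon_n(\kappa(f)))\big\}+2\varepsilon_\eta .
$$

The infimum runs over the whole linear class of Shrivastava et al. The rate is optimal up to the logarithm in (1), and up to a constant when $d\ge n$.

The gain comes from the structure of the model. The loss jumps where an agent can just afford acceptance, and the direction of the jump depends on the agent's qualification index. Tilting the classifier slightly toward that index pushes every agent toward the better side of its own jump. It also never redirects effort to a less useful feature.

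**Paper Organization.** Section 2 fixes the model, and Section 3 describes the tilt. Section 4 treats a known outcome law and Section 5 an estimated one. Sections 6 and 7 give lower bounds and computational results. Full proofs are in the appendices.

### 1.1 Related work

For agents whose labels do not change, Sundaram et al. (2023) develop a VC theory. Levanon and Rosenfeld (2022) give norm-based generalization bounds in terms of a strategic hinge loss.

Among models with improvement, Ahmadi et al. (2022) use the same costs as we do and prove hardness results for maximizing true positives. Attias et al. (2025) study PAC learning with prescribed improvement sets. The closest work is Shrivastava et al. (2026), from which we take the model, the best-response formula and the plug-in formulation.

Two of our ideas have precedents in pricing. Mohri and Muñoz Medina (2014) split a discontinuous loss into a Lipschitz part and a jump. Liu, Paes Leme and Schneider (2020) give an approximation scheme, generalization bounds and hardness for linear pricing, where slightly lowering all prices creates slack. A uniform shift does not suffice here, because our jumps have both signs and the weights also determine the direction of improvement.

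We use the perceptron covering argument of Zhang (2002). Our computational results follow the approach of Diakonikolas, Kane and Manurangsi (2019, 2020) to large-margin halfspaces. The lower confidence bounds in Section 5 apply the pessimism principle of offline learning (Jin, Yang and Wang, 2021).

## 2 Settings

Features are drawn from a distribution $\mathcal D$ on $\{x\in\mathbb R^d:\|x\|_2\le r\}$. An agent with features $x$, before or after responding, has a Bernoulli$(\eta(x))$ label. Acceptance is worth $\beta$, and moving to $x'$ costs $\sum_j\alpha_j(x'_j-x_j)_+$. We rescale the coordinates so that $\alpha_j=\beta=1$, and all norms refer to these units. The set $\mathcal A$ of feasible reports contains $x+te_j$ for all $x\in\operatorname{supp}\mathcal D$, $j\in[d]$ and $t\in[0,1]$.

The class $\mathcal F$ consists of linear classifiers with weights $w\in\mathbb R^d_{\ge0}\setminus\{0\}$. We write $f=\langle w,c\rangle$ for $\mathbf 1\{w^\top x\ge c+\|w\|_\infty\}$. Let $j(f)$ be the first index maximizing $w_j$, and put

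$$
M_f(x)=\frac{w^\top x-c}{\|w\|_\infty},\qquad \kappa(f)=\frac{\|w\|_2}{\|w\|_\infty},\qquad \mathcal F_k=\{f\in\mathcal F:\kappa(f)\le k\}.
$$

Unless stated otherwise we scale so that $\|w\|_\infty=1$. The class $\mathcal F_k$ contains all classifiers with at most $k^2$ nonzero weights, and for $k>1$ also dense ones. Note that $\mathcal F_{\sqrt d}=\mathcal F$.

By Lemma 3.1 of Shrivastava et al., an agent with $M_f(x)<0$ stays at $x^f=x$ and is rejected. An agent with $M_f(x)\ge0$ reports $x^f=x+(1-M_f(x))_+e_{j(f)}$ and is accepted.

**Definition 2.1 (Improvement-aware error).**

$$
\mathrm{err}_{\rm Imp}(f)=\mathbb E\big[\eta(x)\mathbf 1\{M_f(x)<0\}+(1-\eta(x^f))\mathbf 1\{M_f(x)\ge0\}\big].
$$

**Assumption 1 (Working model).** The learner holds $\widehat\eta(x)=g(v^\top x)$, where $g:\mathbb R\to[0,1]$ is non-decreasing and $L$-Lipschitz, $v\ge0$, and $\|v\|_2\le B$.

Shrivastava et al. use these conditions in the gradient bound that places their output in the class covered by their Theorem 5.3. Set $\varepsilon_\eta=\sup_{\mathcal A}|\widehat\eta-\eta|$. We take $L,B,r\ge1$, and $C$ denotes constants depending only on these three numbers. For a confidence level $\delta\in(0,1)$, write $\lambda=\log(e/\delta)$.

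## 3 Preliminaries

Write $z=v^\top x$. Suppose that a unit of effort raises $z$ by $a\in[0,B]$; we call $a$ the *gain*. The loss at margin $t$ is

$$
\ell_a(z,t)=g(z)\mathbf 1\{t<0\}+\big(1-g(z+a(1-t)_+)\big)\mathbf 1\{t\ge0\}.
$$

It is non-increasing in $a$ and $L$-Lipschitz in each of $a$ and $z$. Let $\mathcal L_a(f)=\mathbb E\,\ell_a(z,M_f(x))$, with empirical version $\widehat{\mathcal L}_a(f)$. Then

$$
|\mathrm{err}_{\rm Imp}(f)-\mathcal L_{v_{j(f)}}(f)|\le\varepsilon_\eta. \tag{2}
$$

The drop in the loss at $t=0$ is $\phi_a(z)=g(z)+g(z+a)-1$, which is non-decreasing in $z$. Let the *pivot* $z_a$ be a zero of $\phi_a$ in $[-Br,Br]$. If $\phi_a$ is positive on this whole interval, take $z_a=-Br-1$; if it is negative, take $z_a=Br+1$. Put $\zeta(x)=z-z_a$ and $\omega(x)=|\phi_a(z)|$. In every case,

$$
\phi_a(z)\,\zeta\ge0,\qquad \omega\le\min\{1,2L|\zeta|\},\qquad |\zeta|\le Z:=2Br+1. \tag{3}
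$$

Checking the two signs of $t$ gives $\ell_a=\ell_a^0+h_a+\psi_a$, where

$$
\begin{aligned}
\ell^0_a(z)&=\min\{g(z),\,1-g(z+a)\},\\
h_a(z,t)&=(\phi_a(z))_+\mathbf 1\{t<0\}+(-\phi_a(z))_+\mathbf 1\{t\ge0\},\\
\psi_a(z,t)&=g(z+a)-g\big(z+a(1-t_+)_+\big).
\end{aligned}
$$

The term $h_a$ charges $\omega$ for a wrong decision. The term $\psi_a$ is the improvement lost when an agent exerts less than full effort. It is non-negative, and it is non-decreasing and $LB$-Lipschitz in $t_+$.

**Definition 3.1 (Tilt).** For $f=\langle w,c\rangle$ with $\|w\|_\infty=1$ and $0\le s\le\bar s:=1/(2B)$, let $T_{a,s}f=\langle w+sv,\ c+sz_a\rangle$. Let $R_f=-M_f/\zeta$, with $R_f=-\infty$ where $\zeta=0$.

Thus $R_f(x)$ is the amount of tilt needed to correct the decision at $x$.

**Lemma 3.2.** *Let $f'=T_{a,s}f$ and $\Lambda=LBZ$. Then:*

1. $v_{j(f')}\ge v_{j(f)}$ *and* $w_{j(f')}\ge1/2$;
2. $\psi_a(z,M_{f'})\le\psi_a(z,M_f)+\Lambda s$;
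3. $\omega\mathbf 1\{R_f>s\}\le h_a(z,M_{f'})\le\omega\mathbf 1\{R_f\ge s\}$.

## 4 PAC Learnability with Oracle Access

In this section the working model plays the role of the oracle.

Uniform convergence cannot give a sample complexity sublinear in $d$, even over $\mathcal F_2$. Let $\eta(x)=g(x_1)$ with $g$ logistic, and let $\mathcal D$ be uniform on the points $e_1/2-e_i$, $2\le i\le d$. Take $w_1=1$ and $c=1/2$. Give weight zero to the other coordinates seen in the sample and a tiny positive weight to the unseen ones. This classifier minimizes the empirical risk, but it rejects every unseen point and has excess error at least $0.4(1-n/(d-1))$.

We show instead that some tilt of every classifier generalizes. Let $s_i=2^{-i}\bar s$ and $\mathcal S=\{0\}\cup\{s_i:0\le i\le\lceil\log_2n\rceil\}$.

**Lemma 4.1.** *Fix $a\in[0,B]$ and $k\ge1$. With probability at least $1-\delta$ over $n$ draws from $\mathcal D$, every $f\in\mathcal F_k$ satisfies*

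$$
\min_{s\in\mathcal S}\mathcal L_a(T_{a,s}f)\le\widehat{\mathcal L}_a(f)+C\varepsilon_n(k)+\sqrt{\lambda/n}.
$$

*Proof overview.* A tilt of size $s$ costs $O(s)$ and creates margin $s|\zeta|$ at a point whose jump is $O(|\zeta|)$. The jump can therefore be replaced by an $O(1/s)$-Lipschitz ramp, which gives the third term of (1). For the second term, we tilt for as long as it pays on the sample. The remaining mistakes with $R_f\approx s$ then have total weight $O(s)$. Among points with $|\zeta|\approx\theta$, these mistakes are determined by about $\min\{d,k^2/(s\theta)^2\}\le k\sqrt d/(s\theta)$ parameters and have second moment $O(s\theta)$. The product is $O(k\sqrt d)$ at every scale. Appendix B has the full proof.

A *gain rule* is a map $f\mapsto a(f)\in[0,B]$, fixed independently of the samples below, that takes at most $\min\{d,Bn+1\}$ values.

**Algorithm 1 (Tilted risk minimization).** The input is $g$, $v$, a gain rule, and two independent unlabeled samples of size $n$.

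1. For each $k\in\{1,2,4,\dots\}$ with $k<2\sqrt{\min\{d,n\}}$, find $f_k\in\mathcal F_k$ minimizing $\widehat{\mathcal L}_{a(f)}(f)$ on the first sample to within $1/n$. Put $a_k=a(f_k)$.
2. Form the candidates $(T_{a_k,s}f_k,a_k)$ for all $k$ and $s\in\mathcal S$. Add $(f_0,0)$, where $f_0$ accepts exactly the agents with $v^\top x\ge z_0$.
3. Return the candidate $(\hat f,\hat a)$ with the smallest empirical risk on the second sample.

**Proposition 4.2.** *Under Assumption 1, with probability at least $1-\delta$,*

$$
\mathcal L_{\hat a}(\hat f)\le\inf_{f\in\mathcal F}\{\mathcal L_{a(f)}(f)+C\varepsilon_n(\kappa(f))\}+C\sqrt{\lambda/n},
$$

*and also $\mathcal L_{\hat a}(\hat f)\le\mathbb E\min\{\widehat\eta,1-\widehat\eta\}+C\varepsilon_n(1)+C\sqrt{\lambda/n}$.*

## 5 Oracle-Free Learning with Estimated $\eta$

We can now state the main theorem. Its case $\varepsilon_\eta=0$ is the guarantee for a known outcome law.

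**Theorem 5.1.** *Let $\widehat\eta$ satisfy Assumption 1 and be independent of the two samples. Run Algorithm 1 with $a(f)=\lfloor nv_{j(f)}\rfloor/n$. With probability at least $1-\delta$,*

$$
\mathrm{err}_{\rm Imp}(\hat f)\le\inf_{f\in\mathcal F}\big\{\mathrm{err}_{\rm Imp}(f)+C\varepsilon_n(\kappa(f))\big\}+C\sqrt{\lambda/n}+2\varepsilon_\eta .
$$

The true $\eta$ enters only through $\varepsilon_\eta$ and need not be a single-index function.

Shrivastava et al. bound $\|w\|_2$ without normalizing, so their class is not $\mathcal F_k$. The improved rate holds against their benchmark as well. For unnormalized $(w,b)$, let $\bar M(x)=w^\top x-b+\|w\|_\infty$ and

$$
L_{\rm hinge}(w,b)=\mathbb E\big[\eta(x^f)(1-\bar M)_++(1-\eta(x^f))(1+\bar M)_+\big].
$$

Their proof shows that the right side of their Theorem 5.3 is at least this risk at their output.

**Corollary 5.2.** *In the setting of Theorem 5.1, with probability at least $1-\delta$, for every $k\ge1$,*

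$$
\mathrm{err}_{\rm Imp}(\hat f)\le\inf_{w\ge0,\ \|w\|_2\le k,\ b\in\mathbb R}L_{\rm hinge}(w,b)+C\varepsilon_n(k)+C\sqrt{\lambda/n}+2\varepsilon_\eta .
$$

They leave Euclidean costs to future work. For these costs the norm parameter disappears.

**Corollary 5.3.** *Suppose that moving to $x'$ costs $\|x'-x\|_2$ and all moves of length at most one are feasible. Under Assumption 1, a variant of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\mathrm{err}_{\rm Imp}(\hat f)\le\inf_{f\in\mathcal F}\mathrm{err}_{\rm Imp}(f)+C\min\Big\{\frac{d^{1/4}\log^{3/2}(en)}{\sqrt n},\ n^{-1/4}\Big\}+C\sqrt{\lambda/n}+2\varepsilon_\eta .
$$

**Learning the outcome law.** We return to decomposable costs and suppose that $m$ further labeled pre-deployment examples are available. Let $\Sigma=\mathbb E\,xx^\top$. Theorem F.6 of Shrivastava et al. bounds $\varepsilon_\eta$ by $O(1/(\alpha\sqrt m))$, where $\alpha$ is a strong convexity constant. Since $\alpha=O(\lambda_{\min}(\Sigma))=O(r^2/d)$, that bound is at least of order $d/\sqrt m$. Our next result allows $\Sigma$ to be singular.

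**Assumption 2.** We have $\eta(x)=g(w^{\star\top}x)$ with $w^\star\in W=\{u\ge0:\|u\|_2\le B\}$. The link is known, non-decreasing and $L$-Lipschitz, and it has slope at least $\mu>0$ on $[-Br,Br]$.

The logistic and probit links qualify. Define

$$
\sigma_j^2=\min_{u:\,u_j=1}u^\top\Sigma u,\qquad \sigma(f)=\min\{\sigma_j:w_j\ge\|w\|_\infty/2\}.
$$

Here $\sigma_j$ is the root-mean-square residual when feature $j$ is regressed on the other features. Only the heavily weighted features of $f$ enter $\sigma(f)$.

**Theorem 5.4.** *Under Assumption 2, there is a learner using $m$ labeled and $2n$ unlabeled examples such that, with probability at least $1-\delta$,*

$$
\mathrm{err}_{\rm Imp}(\hat f)\le\inf_{f\in\mathcal F}\Big\{\mathrm{err}_{\rm Imp}(f)+C\varepsilon_n(\kappa(f))+\frac{C\rho_m}{\sigma(f)}\Big\}+C\sqrt{\lambda/n},
$$

*where $\rho_m=\min\{\sqrt{(d+\lambda)/m},\ (\lambda/m)^{1/4}\}$ and $C$ also depends on $\mu$.*

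*Proof overview.* We fit $v$ by a convex program and use lower confidence bounds on the coordinates of $w^\star$ as gains. Lemma 3.2(1) identifies the coordinates that can receive effort after a tilt, so the others need not be identifiable.

**Remark 5.5.** We have $\sigma(f)^2\ge\lambda_{\min}(\Sigma)$ and $d\le r^2/\lambda_{\min}(\Sigma)$. Hence, at fixed confidence, $\rho_m/\sigma(f)=O(1/(\lambda_{\min}(\Sigma)\sqrt m))$. This is never of larger order than the term in their Theorem F.6.

## 6 Lower Bounds

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge3$ and $k\ge2$, and let $g$ be logistic, with $r=5$ and $B=2$. In each setting below, for every randomized learner with outputs in $\mathcal F$, there are an instance and a classifier $f\in\mathcal F_k$ with $\sigma(f)\ge c_0$ such that the stated bound holds with probability at least $1/7$.*

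*(a) If the learner knows $\eta$ and receives $n$ examples,*

$$
\mathrm{err}_{\rm Imp}(\hat f)-\mathrm{err}_{\rm Imp}(f)\ge c_0\min\Big\{1,\ \sqrt{d/n},\ \sqrt{k\sqrt d/n},\ (k^2/n)^{1/4}\Big\}.
$$

*(b) If the learner knows $\mathcal D$ and $g$ and receives $m$ labeled examples,*

$$
\mathrm{err}_{\rm Imp}(\hat f)-\mathrm{err}_{\rm Imp}(f)\ge c_0\min\{\sqrt{d/m},\ m^{-1/4}\}.
$$

For $2\le k\le\sqrt d$, the sample complexity with a known outcome law is therefore $\widetilde\Theta(\min\{k\sqrt d/\epsilon^2,k^2/\epsilon^4\})$. When $w^\star$ is unknown and $k$ and $1/\sigma(f)$ are bounded, it is $\Theta(\min\{d/\epsilon^2,1/\epsilon^4\})$. At high accuracy, knowing the outcome law thus saves a factor of $\sqrt d$, up to logarithms.

## 7 Computational Complexity

Our algorithm's cost is measured in arithmetic operations and evaluations of $g$ and of the pivot. For logistic and probit links, $z_a=-a/2$.

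The randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), asserts the following for some $c_1>0$ and $\xi_0\in(0,1)$. No randomized $O(2^{c_1\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas on $\nu$ variables from those in which every assignment violates more than a $\xi_0$ fraction of the clauses.

**Theorem 7.1.** *(a) Under Assumption 1, given $k\ge1$ and $\epsilon\in(0,1/2)$, one can find $\hat f\in\mathcal F$ such that, with probability at least $2/3$,*

$$
\mathrm{err}_{\rm Imp}(\hat f)\le\inf_{f\in\mathcal F_k}\mathrm{err}_{\rm Imp}(f)+\epsilon+2\varepsilon_\eta,
$$

*using $Ck^2/\epsilon^4$ examples and $d^2\exp(Ck^2\epsilon^{-4}\log(k/\epsilon))$ operations.*

*(b) Under Gap-ETH there is $c_2>0$ such that, for each fixed $k\ge2$, no algorithm does this in time $\mathrm{poly}(d)\,2^{c_2k^2/\epsilon^4}$, even for a known logistic outcome law.*

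## 8 Conclusion

Under a Lipschitz single-index law, a linear classifier can be given a margin at small cost by tilting it toward the index. This yields guarantees against the optimal improvement-aware error, with rates that we match by lower bounds. A factor $\log^{3/2}n$ remains in the middle regime of (1). Our lower bounds concern decomposable costs and linear outputs, so the optimal rates for Euclidean costs and for nonlinear outputs remain open.

## Appendix A. Tools and Proofs from Section 3

We write $P$ and $P_n$ for population and sample averages. Besides symmetrization, Sauer's lemma, and the inequalities of Hoeffding and McDiarmid, we use four standard facts.

- **Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Composing a class with a $K$-Lipschitz map, which may depend on the sample point, multiplies its Rademacher complexity by at most $K$.
- **Halfspaces** (Vershynin, 2018, §8.3). Indicators of halfspaces in $\mathbb R^d$ have Rademacher complexity $O(\sqrt{d/n})$.
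- **Matrix Chernoff** (Tropp, 2012). Take $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $K$. Their average is $\succeq I/2$ except with probability at most $de^{-m/(8K)}$.
- **Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Let $\xi$ be uniform on $\{\pm1\}^N$, and suppose the data laws of neighboring sign vectors have KL divergence at most $1/2$. Every estimator gets at least $N/4$ signs wrong in expectation. Consequently, for some $\xi$, it gets at least $N/8$ wrong with probability at least $1/7$.

The next lemma is the argument of Zhang (2002) with a projection added.

**Lemma A.1.** *Let $V\subseteq\mathbb R^d$ be nonempty, closed and convex, let $U$ be a finite subset of the ball of radius $r$, and let $\tau>0$. There is a list of at most $(2|U|+1)^{(kr/\tau)^2}$ vectors in $V$ such that each $w\in V$ with $\|w\|_2\le k$ has a listed $u$ with $\|u-w\|_2\le k$ and $\max_{x\in U}|(u-w)^\top x|\le\tau$.*

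*Proof.* Start from the projection $u=\Pi_V(0)$, so that $\|u-w\|_2\le k$. While some $x\in\pm U$ has $(w-u)^\top x>\tau$, replace $u$ by $\Pi_V(u+\tau x/r^2)$. Each step lowers $\|u-w\|_2^2$ by at least $\tau^2/r^2$. List the results of all update sequences of length at most $(kr/\tau)^2$. ∎

**Proof of Lemma 3.2.** Write $j=j(f)$ and $j'=j(f')$. If $s=0$, then $j'=j$. Otherwise, $w_{j'}+sv_{j'}\ge1+sv_j$ and $w_{j'}\le1$ give $v_{j'}\ge v_j$ and $w_{j'}\ge1-sB\ge1/2$. Next,

$$
M_{f'}=\frac{M_f+s\zeta}{\|w+sv\|_\infty},\qquad 1\le\|w+sv\|_\infty\le\tfrac32. \tag{4}
$$

Hence $(M_{f'})_+\le(M_f)_++sZ$, which gives part 2. When $\zeta\ne0$, the margin $M_{f'}$ has the sign of $\zeta(s-R_f)$. By (3), $h_a(z,M_{f'})$ equals $\omega\mathbf 1\{R_f>s\}$ if $\zeta>0$, equals $\omega\mathbf 1\{R_f\ge s\}$ if $\zeta<0$, and vanishes if $\zeta=0$. ∎

## Appendix B. Generalization Bounds with Oracle Access

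**Proof of Lemma 4.1.** We may assume $k\le\sqrt d$, since $\mathcal F_{\sqrt d}=\mathcal F$. We may then assume $k\le\sqrt n$, since otherwise $\varepsilon_n(k)\ge1$. Let

$$
\Gamma=\sup_{f\in\mathcal F_k}\Big[\min_{s\in\mathcal S}\mathcal L_a(T_{a,s}f)-\widehat{\mathcal L}_a(f)\Big].
$$

Changing one sample point changes $\Gamma$ by at most $1/n$. By McDiarmid's inequality, it suffices to bound $\mathbb E\Gamma$ by a constant times each term of (1).

*Step 1: the first term.* We can write

$$
\ell_a(z,M_f)=g(z)-\phi_a(z)\mathbf 1\{M_f\ge0\}+\int_0^1\partial_t\psi_a(z,t)\,\mathbf 1\{M_f>t\}\,dt.
$$

Each indicator is that of a halfspace, and its multiplier is bounded and independent of $f$. Symmetrization and contraction give

$$
\mathbb E\sup_{f\in\mathcal F}|\mathcal L_a(f)-\widehat{\mathcal L}_a(f)|\le C\sqrt{d/n}. \tag{5}
$$

Taking $s=0$ bounds $\mathbb E\Gamma$ by the same quantity.

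*Step 2: reduction to the jump.* By (4), clipping the offset to $|c|\le kr+Z+2$ changes no loss value of $f$ or of its tilts. Assume this bound. The class $\{M_f\}$ then has Rademacher complexity at most $Ck/\sqrt n$. By contraction,

$$
\mathbb E\sup_f(P-P_n)\big(\ell^0_a+\psi_a(z,M_f)\big)\le Ck/\sqrt n.
$$

Since $k\le\sqrt{\min\{d,n\}}$, the quantity $k/\sqrt n$ is at most each of the last two terms of (1). By Lemma 3.2, it remains to bound the expectation of

$$
\Gamma_h=\sup_f\Big[\min_{s\in\mathcal S}\big\{P\,\omega\mathbf 1\{R_f\ge s\}+\Lambda s\big\}-P_n\,\omega\mathbf 1\{R_f>0\}\Big].
$$

*Step 3: the third term.* For $s>0$, the ramp $\omega\min\{1,(R_f)_+/s\}$ lies between $\omega\mathbf 1\{R_f\ge s\}$ and $\omega\mathbf 1\{R_f>0\}$. By (3), it is $(2L/s)$-Lipschitz in $M_f$. Hence $\mathbb E\Gamma_h\le\Lambda s+Ck/(s\sqrt n)$. Choose $s\in\mathcal S$ within a factor two of $\bar s(k^2/n)^{1/4}$.

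*Step 4: the second term.* Let $\gamma^2=k\sqrt d\log(en)/n$. We show that $\mathbb E\Gamma_h\le C\gamma\log(en)$. We may assume $\gamma\le1$. Put $I=\lceil\log_2(1/\gamma)\rceil\le\lceil\log_2n\rceil$, so that $\bar s\gamma/2\le s_I\le\bar s\gamma$.

Let $P'_n$ be the average over an independent sample. For each fixed $f$, Hoeffding's lemma gives

$$
\mathbb E\max_{0\le i\le I}(P-P'_n)\,\omega\mathbf 1\{R_f\ge s_i\}\le\sqrt{\log(I+1)/(2n)}\le C\gamma.
$$

Therefore $\mathbb E\Gamma_h\le\mathbb E\Gamma'+C\gamma$, where

$$
\Gamma'=\sup_f\Big[\min_{0\le i\le I}\big\{P'_n\,\omega\mathbf 1\{R_f\ge s_i\}+\Lambda s_i\big\}-P_n\,\omega\mathbf 1\{R_f>0\}\Big].
$$

Condition on the unordered pairs $\{x_l,x_l'\}$, and let $U$ be the set of their points. The remaining randomness consists of independent swaps within pairs.

*Covering the mistakes.* For $\theta=Z2^{-l}$ with $0\le l\le\lceil\log_2n\rceil$, let $U_\theta=\{x\in U:\theta/2<|\zeta|\le\theta\}$. Points outside these shells have $\omega\le C/n$. Put

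$$
N_{i,\theta}=\min\{d,\ k^2/(s_i\theta)^2\}\ge1/C.
$$

We claim that there is a family of at most $\exp(CN_{i,\theta}\log(en))$ subsets of $U_\theta$, depending only on $U$, that contains for each $f$ a set $A_{i,\theta}$ with

$$
\{R_f\ge s_i\}\cap U_\theta\subseteq A_{i,\theta}\subseteq\{R_f\ge s_i/2\}. \tag{6}
$$

If $N_{i,\theta}=d$, use the sets on the left. Each is determined by the traces of two halfspaces, one for each sign of $\zeta$, so Sauer's lemma applies.

Otherwise, apply Lemma A.1 with $V=\mathbb R^d$ and $\tau=s_i\theta/16$, and discretize $c$ with spacing $\tau$. This gives the required number of functions $\widetilde M$, one of which is within $s_i\theta/8$ of $M_f$ on $U$. On $U_\theta$, the ratio $-\widetilde M/\zeta$ is then within $s_i/4$ of $R_f$. So $A_{i,\theta}=\{x\in U_\theta:-\widetilde M/\zeta\ge3s_i/4\}$ satisfies (6).

*Deviation at one scale.* By (6), $A_{i-1,\theta}\subseteq A_{i,\theta}$. Put $A_{-1,\theta}=\emptyset$ and $D_{i,\theta}=\omega\mathbf 1_{A_{i,\theta}\setminus A_{i-1,\theta}}$. This function takes values in $[0,2L\theta]$. Since $N_{i-1,\theta}\le N_{i,\theta}$, it has at most $\exp(CN_{i,\theta}\log(en))$ possibilities.

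Apply Hoeffding's inequality to the swaps, using $(D(x)-D(x'))^2\le2L\theta(D(x)+D(x'))$, and take a union bound. With probability at least $1-1/n$, for all $f$, $i$ and $\theta$,

$$
(P'_n-P_n)D_{i,\theta}\le\sqrt{u_{i,\theta}\,(P_n+P'_n)D_{i,\theta}},\qquad u_{i,\theta}=\frac{C\theta N_{i,\theta}\log(en)}{n}.
$$

Solving this quadratic inequality gives $(P'_n-P_n)D_{i,\theta}\le u_{i,\theta}+\sqrt{2u_{i,\theta}P_nD_{i,\theta}}$.

The terms of $\sum_\theta\min\{\theta d,\ k^2/(s_i^2\theta)\}$ decay geometrically on both sides of $\theta=k/(s_i\sqrt d)$, so the sum is at most $4k\sqrt d/s_i$. Thus $\sum_\theta u_{i,\theta}\le C\gamma^2/s_i$. With $D_i=\sum_\theta D_{i,\theta}$, Cauchy–Schwarz yields

$$
(P'_n-P_n)D_i\le C\gamma^2/s_i+C\gamma\sqrt{P_nD_i/s_i}. \tag{7}
$$

*Choosing the tilt.* Let $H_i=D_0+\dots+D_i$, and let $i^*$ minimize $P_nH_i+\Lambda s_i$ over $0\le i\le I$. For $1\le i\le i^*$,

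$$
P_nD_i\le P_nH_{i^*}-P_nH_{i-1}\le\Lambda s_{i-1}=2\Lambda s_i.
$$

Also $P_nD_0\le1\le2\Lambda s_0$. Summing (7) over $i\le i^*$ gives $(P'_n-P_n)H_{i^*}\le C\gamma\log(en)$. By (6) and the choice of $i^*$,

$$
\begin{aligned}
P'_n\,\omega\mathbf 1\{R_f\ge s_{i^*}\}+\Lambda s_{i^*}
&\le P'_nH_{i^*}+\Lambda s_{i^*}+C/n\\
&\le P_nH_I+\Lambda s_I+C\gamma\log(en)\\
&\le P_n\,\omega\mathbf 1\{R_f>0\}+C\gamma\log(en).
\end{aligned}
$$

On the exceptional event, $\Gamma'\le C$. Hence $\mathbb E\Gamma'\le C\gamma\log(en)$. ∎

**Proof of Proposition 4.2.** Fix $f$ attaining the infimum to within $1/n$. If $\kappa(f)>\sqrt n$, the first claim is trivial. Otherwise, the algorithm uses some $k\in[\kappa(f),2\kappa(f))$.

Apply Lemma 4.1 with this $k$ to every value of the gain rule. The union bound costs $\sqrt{\log\min\{d,Bn+1\}/n}\le C\varepsilon_n(1)$, because $\varepsilon_n(1)\ge\min\{d,n\}^{1/4}/\sqrt n$. Moreover, Hoeffding's inequality for the fixed $f$ gives

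$$
\widehat{\mathcal L}_{a_k}(f_k)\le\widehat{\mathcal L}_{a(f)}(f)+1/n\le\mathcal L_{a(f)}(f)+C\sqrt{\lambda/n}.
$$

So some candidate satisfies the first bound. The candidate $(f_0,0)$ has $h_0=\psi_0=0$, so its risk is $\mathbb E\min\{\widehat\eta,1-\widehat\eta\}$.

There are $O(\log^2(en))$ candidates, and they are independent of the second sample. Their risks are all estimated to within $C\varepsilon_n(1)+C\sqrt{\lambda/n}$. If $\varepsilon_n(1)=\sqrt{d/n}$, this follows from (5), McDiarmid's inequality and a union bound over gains. Otherwise it follows from Hoeffding's inequality and a union bound over candidates. Allot failure probability $\delta/3$ to each of the three events used. ∎

## Appendix C. Proofs from Section 5

**Proof of Theorem 5.1.** Condition on $\widehat\eta$. Lemma 3.2(1) gives $\hat a\le v_{j(\hat f)}$. By (2) and monotonicity in the gain, $\mathrm{err}_{\rm Imp}(\hat f)\le\mathcal L_{\hat a}(\hat f)+\varepsilon_\eta$. For every $f$, we also have $\mathcal L_{a(f)}(f)\le\mathrm{err}_{\rm Imp}(f)+\varepsilon_\eta+L/n$. Apply Proposition 4.2. ∎

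**Proof of Corollary 5.2.** If $\|w\|_\infty\ge1/2$, the classifier lies in $\mathcal F_{2k}$ and its hinge risk is at least its error. Theorem 5.1 applies.

Suppose $\|w\|_\infty<1/2$. An agent who moves has $0\le\bar M<1/2$, so both hinges are at least $1/2$. For an agent who stays, one of the hinges is at least $1$. In both cases the conditional hinge loss is at least $\min\{\eta(x),1-\eta(x)\}$. The second bound of Proposition 4.2 finishes the proof. ∎

**Proof of Corollary 5.3.** Replace $\|w\|_\infty$ by $\|w\|_2$ in the definitions of $\langle w,c\rangle$, $M_f$, $\kappa$ and the tilt. Then $\kappa\equiv1$. An accepted agent reports $x+(1-M_f)_+w/\|w\|_2$, so the loss is $\ell_a$ with gain $a=v^\top w/\|w\|_2\in[0,B]$.

The gain after a tilt is the derivative of the convex function $s\mapsto\|w+sv\|_2$, so tilting does not decrease it. Formula (4) holds in the Euclidean norm because $w,v\ge0$. Thus parts 2 and 3 of Lemma 3.2 hold, and so does Lemma 4.1 with $k=1$.

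Round gains down to multiples of $1/n$. The union bound over gains now costs $\sqrt{\log(Bn+1)/n}$, which the stated rate absorbs. The remaining steps of Proposition 4.2 and Theorem 5.1 are unchanged. ∎

**Proof of Theorem 5.4.** *Estimation.* Let $G'=g$, and let $v$ minimize over $W$ the convex matching loss $\frac1m\sum_i[G(u^\top x_i)-y_iu^\top x_i]$ (Auer et al., 1995). Put $\widehat\Sigma=\frac1m\sum_ix_ix_i^\top$ and $\chi_i=y_i-\eta(x_i)$, and write $\|u\|_\Sigma^2=u^\top\Sigma u$. First-order optimality and the slope bound give

$$
\mu\|v-w^\star\|_{\widehat\Sigma}^2\le\frac1m\sum_i\chi_i\,x_i^\top(v-w^\star).
$$

We use four estimates, each failing with probability at most $\delta/8$.

1. The right side is at most $2B\|\frac1m\sum_i\chi_ix_i\|_2\le C\sqrt{\lambda/m}$, by a second-moment bound and McDiarmid's inequality.
2. The right side is at most $\|v-w^\star\|_{\widehat\Sigma}\|\Pi\chi\|_2/\sqrt m$, where $\Pi$ projects onto the column space of the design. Hoeffding's inequality on a $1/2$-net of the unit sphere of that space gives $\|\Pi\chi\|_2\le C\sqrt{d+\lambda}$.
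3. As in the first estimate, $\|\widehat\Sigma-\Sigma\|_F\le C\sqrt{\lambda/m}$.
4. We have $\Sigma\preceq2\widehat\Sigma+tI$ for $t=16r^2\log(8d/\delta)/m$. This is trivial if $t\ge r^2$. Otherwise apply matrix Chernoff to $(\Sigma+tI)^{-1/2}(x_ix_i^\top+tI)(\Sigma+tI)^{-1/2}$, whose norm is at most $2r^2/t$.

The first two give $\|v-w^\star\|_{\widehat\Sigma}\le C_1\rho_m$ for a constant $C_1$. The last two give $\|u\|_\Sigma^2\le2\|u\|_{\widehat\Sigma}^2+C\rho_m^2$ whenever $\|u\|_2\le2B$. Hence the set

$$
\mathcal C=\{u\in W:\|u-v\|_{\widehat\Sigma}\le C_1\rho_m\}
$$

contains $w^\star$ and has $\|\cdot\|_\Sigma$-diameter at most $C\rho_m$. In particular, any two of its points differ by at most $C\rho_m/\sigma_i$ in coordinate $i$.

*The learner.* Put $\underline a_i=\min_{u\in\mathcal C}u_i$. Run Algorithm 1, at confidence $\delta/2$, with the gain rule

$$
a(f)=\min\{\underline a_i:\ w_i\ge1/2,\ v_i\ge v_{j(f)}\},
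$$

rounded down to a multiple of $1/n$. Proposition 4.2 applies conditionally on the labeled sample.

By Lemma 3.2(1), $\hat a\le\underline a_{j(\hat f)}\le w^\star_{j(\hat f)}$. The loss is non-increasing in the gain and Lipschitz in the index, and $\mathbb E|(v-w^\star)^\top x|\le C\rho_m$. Therefore

$$
\mathrm{err}_{\rm Imp}(\hat f)\le\mathcal L_{\hat a}(\hat f)+C\rho_m.
$$

For any $f$, each index $i$ in the minimum defining $a(f)$ satisfies

$$
\underline a_i\ge v_i-\frac{C\rho_m}{\sigma(f)}\ge v_{j(f)}-\frac{C\rho_m}{\sigma(f)}\ge w^\star_{j(f)}-\frac{2C\rho_m}{\sigma(f)}.
$$

Since $\sigma(f)\le r$, it follows that $\mathcal L_{a(f)}(f)\le\mathrm{err}_{\rm Imp}(f)+C\rho_m/\sigma(f)+L/n$. Combine these bounds with Proposition 4.2. ∎

## Appendix D. Proofs from Section 6

Here $g$ is logistic and $z_1=-1/2$. We use $g'\le1/4$ everywhere, $g'\ge1/6$ on $[0,1]$, and $g'\ge1/15$ on $[0,5/2]$.

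**The construction.** Let $\eta(x)=g(x_1)$ on $\mathbb R^{2+N}$, and let

$$
0<\theta\le\tfrac1{200}\min\{1,(k^2/N)^{1/4}\},\qquad \tau=200\theta^2\le\theta.
$$

Give mass $1/4$ to each of the *anchors* $(1/2,-2,0)$ and $(3/2,-4,0)$. The remaining mass will lie on points

$$
p_u=(-\tfrac12+\theta,\ -2\theta,\ -u),\qquad q_u=(-\tfrac12-\theta,\ 2\theta+2\tau,\ -u),
$$

where $u$ is a probability vector in $\mathbb R^N$. Write $p_i,q_i$ when $u=e_i$. The jump $\phi_1$ equals $\omega$ at $p_u$ and $-\omega$ at $q_u$, where

$$
\omega=g(\tfrac12+\theta)-g(\tfrac12-\theta)\in[\theta/3,\theta/2].
$$

No gain exceeds $1$, so every classifier has pointwise loss at least $\ell_1^0(x_1)$. Call the difference the *excess*, and let $\mathrm{ex}(f)$ be its expectation. When $j(f)=1$, the excess is $h_1+\psi_1$.

For $J\subseteq[N]$, let $f_J=\langle(1,\tfrac12,4\tau\mathbf 1_J),-\tfrac12\rangle$. Its margin is $0$ at the anchors, $-4\tau u(J)$ at $p_u$, and $\tau-4\tau u(J)$ at $q_u$, where $u(J)=\sum_{i\in J}u_i$. We have $\kappa(f_J)^2\le5/4+16\tau^2N\le k^2$. Only its first two weights reach $1/2$, and the anchors span those two coordinates. So $\sigma(f_J)$ is at least an absolute constant.

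For any $f$, put $t=1-2w_2\in[-1,1]$. Call $f$ *aligned* if $j(f)=1$ and $|t|\le60\theta$.

**Lemma D.1.** *If $f$ is not aligned, then $\mathrm{ex}(f)\ge\theta$. If $f$ is aligned, the anchors contribute at least $|t|/60$ to $\mathrm{ex}(f)$, and*

$$
M_f(q_u)-M_f(p_u)\ge\tau-3\theta|t|\ge0\quad\text{for all }u.
$$

*Proof.* If $j(f)\ne1$, the gain is zero. Each anchor then has excess at least $g(x_1+1)-g(x_1)\ge1/15$, so $\mathrm{ex}(f)\ge1/30$.

If $j(f)=1$, the margins of the two anchors differ by $t$. If one is negative, that anchor has excess $\phi_1\ge1/15$. Otherwise one margin is at least $|t|$, and there $\psi_1\ge|t|/15$. In both cases the contribution is at least $|t|/60$.

Finally, $M_f(q_u)-M_f(p_u)=\tau-t(2\theta+\tau)$, and $3\theta|t|\le180\theta^2\le\tau$ for aligned $f$. ∎

**Proof of Theorem 6.1(a).** Take $N=\min\{d-2,n\}$, pad with zero coordinates, and choose $\theta$ as large as allowed. Put

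$$
\omega'=\omega+\psi_1(-\tfrac12-\theta,\tau)\in[\omega,2\omega],\qquad \pi=\frac{\omega'}{\omega+\omega'}\in[\tfrac12,\tfrac23],\qquad \Delta=\tfrac1{12}\sqrt{N/n}.
$$

For $\xi\in\{\pm1\}^N$, give each pair $\{p_i,q_i\}$ mass $1/(2N)$, with a fraction $\pi+\xi_i\Delta$ of it on $p_i$.

Under $f_J$, the excesses at $(p_i,q_i)$ are $(\omega,0)$ if $i\in J$ and $(0,\omega')$ otherwise. The first option costs $\xi_i\Delta(\omega+\omega')/(2N)$ more than the second. So the best set is $J^*=\{i:\xi_i=-1\}$, and each disagreement with it costs at least $\Delta\omega/N$.

For an arbitrary $f\in\mathcal F$, let $J=\{i:M_f(p_i)<0\}$. We claim that $\mathrm{ex}(f)\ge\mathrm{ex}(f_J)$. If $f$ is not aligned, this follows from $\mathrm{ex}(f_J)\le\omega'/2<\theta$. Suppose $f$ is aligned.

- For $i\in J$, it has excess $\omega$ at $p_i$.
- For $i\notin J$, Lemma D.1 gives $M_f(q_i)\ge\tau-3\theta|t|\ge0$. Its excess at $q_i$ is therefore at least $\omega'-3\theta|t|/4$.

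Its total saving over $f_J$ on the pairs is at most $3\theta|t|/8$. This is at most the anchors' contribution $|t|/60$, which proves the claim.

The labels carry no information about $\xi$. Neighboring sample laws have KL divergence at most $\frac n{2N}\cdot\frac{(2\Delta)^2}{3/16}<\frac12$. By Assouad's lemma, for some $\xi$, the learner's error exceeds that of $f_{J^*}$ by at least $\Delta\omega/8$ with probability at least $1/7$. This has order $\min\{1,(k^2/N)^{1/4}\}\sqrt{N/n}$, and $N\ge\min\{d,n\}/3$. ∎

**Proof of Theorem 6.1(b).** Let $N=\min\{d-1,\lfloor\sqrt m\rfloor\}$ and $\Delta=\frac12\sqrt{N/m}$. Give mass $1/2$ to $o=-(\frac12+\Delta)e_1$ and mass $1/(2N)$ to each point $o+e_{1+i}$. Let

$$
w^\star=e_1+\Delta\sum_i(1+\xi_i)e_{1+i}.
$$

Then $\|w^\star\|_2^2\le2$, no gain exceeds $1$, and the index of $o+e_{1+i}$ is $-\frac12+\xi_i\Delta$.

Let $f$ have $w_1=1$, weight $1/(4\sqrt N)$ on the coordinates with $\xi_i=1$, and zero weight elsewhere. Choose its offset so that the points with $\xi_i=1$ would have margin zero. It attains the pointwise lower bound $\ell_1^0(w^{\star\top}x)$ everywhere. It also has $\kappa(f)\le2$ and $\sigma(f)^2\ge1/8$.

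Any classifier whose decision at $o+e_{1+i}$ disagrees with $\xi_i$ loses an additional $g(\frac12+\Delta)-g(\frac12-\Delta)\ge\Delta/3$ there. Logistic labels with indices $z,z'$ have KL divergence at most $(z-z')^2/8$. So neighboring sample laws have divergence at most $m\Delta^2/(4N)=1/16$. Assouad's lemma gives excess error at least $\Delta/48$ with probability at least $1/7$. ∎

## Appendix E. Proofs from Section 7

**Proof of Theorem 7.1(a).** Take $n=\lceil k^2/\epsilon^4\rceil$, $s=\epsilon\bar s$ and $\tau=s\epsilon/6$. Use the gain rule of Theorem 5.1. For each $j\in[d]$, build a list of classifiers as follows.

1. Apply Lemma A.1 to the first sample with norm bound $2k$ and $V=\{u\in[0,1]^d:u_j=1\}$. Projection onto $V$ is coordinatewise clipping.
2. Discard vectors of norm above $4k$. Multiply all coordinates other than $j$ by $1-\tau/(4kr)$, which makes $j$ the unique maximizer.
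3. Pair each vector with all offsets in a $\tau$-grid of $[-Ck,Ck]$.

Fix $f\in\mathcal F_k$, with its offset clipped as in Appendix B. Put $a=a(f)$ and $f'=T_{a,s}f\in\mathcal F_{2k}$. Some listed $f''\in\mathcal F_{4k}$ has $j(f'')=j(f')$ and $|M_{f''}-M_{f'}|\le3\tau$ on the sample.

Compare the jump terms of $f$ and $f''$ at a sample point.

- If $R_f>0$, then $f$ already pays the maximum $\omega$.
- If $|\zeta|<\epsilon$, then $f''$ pays at most $2L\epsilon$.
- Otherwise, (4) shows that $M_{f'}$ has the sign of $\zeta$ and magnitude at least $4\tau$. So $f''$ pays nothing.

By Lemma 3.2, $a(f'')\ge a$ and

$$
\widehat{\mathcal L}_{a(f'')}(f'')\le\widehat{\mathcal L}_a(f)+2L\epsilon+\Lambda s+3LB\tau\le\widehat{\mathcal L}_a(f)+C\epsilon.
$$

Replace step 1 of Algorithm 1 by choosing the empirically best listed classifier. The proofs of Proposition 4.2 and Theorem 5.1, with Lemma 4.1 applied to $\mathcal F_{4k}$, give excess error at most $C\epsilon+2\varepsilon_\eta$. The lists have $d(2n+1)^{Ck^2/\epsilon^4}$ members in total, and each takes $O(nd)$ operations to build and evaluate. Rescaling $\epsilon$ completes the proof. ∎

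**Proof of Theorem 7.1(b).** Take a 3-CNF formula with $\nu\ge k^2$ variables and $Q$ clauses. Use the construction of Appendix D with one coordinate per literal, so that $N=2\nu$. Let $\theta$ be the largest admissible power of two. Form a list of $10Q$ points, each of mass $1/(20Q)$:

- For every occurrence of a variable $y$, include $p_y$, $p_{\bar y}$, and $q_u$ with $u$ uniform on $\{y,\bar y\}$.
- For every clause, include $q_u$ with $u$ uniform on its three literals.

Suppose the formula is satisfiable, and let $J$ be the set of true literals. Then $f_J$ rejects every listed $q_u$ and exactly one $p$-point per occurrence. Thus $\mathrm{ex}(f_J)=3\omega/20$.

Run the learner on this distribution with a rational accuracy $\epsilon\in[\xi_0\theta/120,\xi_0\theta/60]$. With probability at least $2/3$, its output satisfies $\mathrm{ex}(f)\le(3+\xi_0)\omega/20<\theta$. So $f$ is aligned and makes at most $(3+\xi_0)Q$ mistakes on the list, where a mistake is a rejected $p$-point or an accepted $q$-point.

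Since $M_f$ is affine, Lemma D.1 shows that $f$ accepts $q_u$ whenever it accepts every $p_i$ with $u_i>0$. Hence each occurrence contributes at least one mistake, and at least two if both $p_y$ and $p_{\bar y}$ are rejected.

Set $y$ to true exactly when $p_y$ is rejected, and consider a violated clause. If the $p$-points of its three literals are accepted, its own $q$-point is a mistake. Otherwise one of its variables has both $p$-points rejected, and that occurrence contributes two mistakes. Each violated clause therefore adds a separate mistake beyond the baseline $3Q$. So at most $\xi_0Q$ clauses are violated.

Checking this assignment decides the gap problem. Since $d=2\nu+2$ and $k^2/\epsilon^4=O(\nu)$, a learner running in time $\mathrm{poly}(d)\,2^{c_2k^2/\epsilon^4}$ contradicts Gap-ETH when $c_2$ is small enough. ∎
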